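# The Optimal Leakage of Permutation Ciphers and the Cost of Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang and Liu showed that an i.i.d. source can be encrypted by a permutation cipher and compressed afterwards with no loss in compression rate or key rate. With $N$ keys and $M$ compressor outputs, they bound the leakage given the type by $(M/N)^{1/7}$. The bound is the same for a cipher that stores all its permutations (type I) and one that composes them from a short list (type II), and the cipher is selected after the compressor.

We study how far this can be improved when the key rate lies strictly between the compression rate and the source entropy. Suppose the compressor may be chosen after the cipher. Then every cipher composed of $m$ independently keyed stages of equal size leaks $\Omega(mM/N)$ to some compressor. This order is attained against all compressors at once when each stage stores at least $n^{15}$ permutations, where $n$ is the block length. Thus the best type I cipher leaks $\Theta(M/N)$, while every type II cipher leaks $\Omega(nM/N)$. We also prove that a random type II cipher loses only a polynomial factor. When the compressor is fixed first, the optimal type II leakage for the worst compressor is $\Theta(M/N)$.

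## I. Introduction

Data must sometimes be encrypted by its owner and then compressed by a network operator who has no key. Johnson *et al.* [1] introduced this reversed system. Kang and Liu [2] showed that it can operate at the optimal rates if encryption permutes the coordinates of the source. The ciphertext then has the law of the source, so an ordinary rate-distortion code applies to it.

Formally, let $X^n$ be i.i.d. with distribution $P_X$ on an alphabet $\mathcal X$ of size $q$, and write $H=H(P_X)$. A permutation cipher is a public list $\Pi=(\pi_1,\dots,\pi_N)$ of elements of the symmetric group $\mathcal S_n$, with repetitions allowed. The key $K$ is uniform on $[N]=\{1,\dots,N\}$ and independent of the source. A compressor is a map $g:\mathcal X^n\to[M]$. Permutations preserve the type $P_{X^n}$, and as in [2] we study the leakage given the type,
$$
\mathcal L(\Pi,g)\triangleq I\big(X^n;\,g(\pi_K(X^n))\,\big|\,P_{X^n}\big).
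$$
Information is measured in nats. All asymptotic statements assume that
$$
\tfrac1n\ln M\to R,\qquad \tfrac1n\ln N\to R_s,\qquad 0<R<R_s<H. \tag{1}
$$

Two ciphers are proposed in [2]. The type I cipher stores all $N$ permutations. The type II cipher, which follows an idea of Ahlswede and Dueck [3], stores $\log_2N$ permutations and lets each key bit decide whether one of them is applied. The guarantee in [2, Theorem 1] has three features:

1. *Exponent.* Its proof gives $\mathcal L\le(M/N)^{1/7}$, with no lower bound.
2. *Order of choices.* The cipher is selected for a given compressor. An untrusted operator who designs the compressor after seeing $\Pi$ is not covered.
3. *Storage.* The two types receive the same bound, so the smaller storage appears to cost no secrecy.

A later journal version [4] strengthens weak secrecy to strong secrecy. Theorem numbers and constants quoted here refer to [2].

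Known tools already improve the upper bound. A second moment calculation gives $M/N$ for a fixed compressor. A spectral bound, used for encryption in [5], handles all compressors together. In this way the Alon–Roichman theorem [6] gives $O(nM/N)$ for a random type I cipher, and the universality theorem of Brailovskaya and van Handel [7] removes the factor $n$. Kassabov's expanders [8], amplified as in [9], give explicit ciphers with leakage $e^{o(n)}M/N$. These spectral results do not cover the type II cipher, and they give no lower bound on mutual information. Exact secrecy exponents are known for random wiretap codes [10], but they concern ensemble averages.

In this paper we prove lower bounds that hold for every choice of the stored permutations, together with new upper bounds for composed ciphers. Under (1), the results are as follows.

1. *The cost of composition.* Every cipher with $m$ independently keyed stages, each storing $b$ permutations, has $\max_g\mathcal L=\Omega(mM/N)$. For $b\ge n^{15}$, a random such cipher has $\max_g\mathcal L=O(mM/N)$.
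2. *Type II against every compressor.* The least value of $\max_g\mathcal L$ over type II ciphers lies between $\Omega(nM/N)$ and $O(n^{q+3}M/N)$. The type II cipher is therefore strictly weaker than the type I cipher, but it attains the same optimal exponent.
3. *A compressor fixed first.* There is one compressor to which every type II cipher leaks $\Omega(M/N)$. Hence the best exponent in [2, Theorem 1] is exactly $R_s-R$. If $2R_s<H$, one compressor does this for all permutation ciphers.

The lower bound in the first item adapts Broder's min-wise hashing [11]. The factor $m$ has a counterpart in the growth of norms of products of free random variables [12], although a lower bound on a norm does not by itself yield a compressor that leaks. The upper bound in the second item uses a matrix version of the potential function method developed for random linear codes in [13], [14].

Section II defines the ciphers and reduces the upper bounds to a matrix norm. Sections III and IV treat the two orders of choice, and Section V concludes. The longer proofs are in the appendices.

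## II. Cascade Permutation Ciphers

### A. Definition

Let $m\ge1$, $b\ge2$ and $N=b^m$. An *$(m,b)$ cascade* stores $mb$ permutations $\sigma_{i,k}\in\mathcal S_n$, where $i\in[m]$ and $k\in[b]$. The key is written as $K=(K_1,\dots,K_m)\in[b]^m$, and
$$
\pi_K=\sigma_{m,K_m}\circ\cdots\circ\sigma_{1,K_1}.
$$
In a *random cascade* the stored permutations are independent and uniform.

A type I cipher is a cascade with $m=1$. A type II cipher is a cascade with $b=2$ in which stage $i$ stores the identity and one permutation $\sigma_i$. In a *random type II cipher* the $\sigma_i$ are independent and uniform. Whenever type II ciphers are discussed, $N$ is a power of two.

### B. Leakage on a Type Class

Let $\mathcal T_P^n$ be the set of sequences of type $P$. Let $\mathcal L_P(\Pi,g)$ be the mutual information $I(X^n;g(\pi_K(X^n)))$ when $X^n$ is uniform on $\mathcal T_P^n$. Then
$$
\mathcal L(\Pi,g)=\sum_P\Pr(P_{X^n}=P)\,\mathcal L_P(\Pi,g). \tag{2}
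$$
The term $\mathcal L_P$ depends only on the restriction of $g$ to $\mathcal T_P^n$, so a compressor can be built one type at a time. By the method of types [15], for each fixed $H'<H$,
$$
\Pr\big(|\mathcal T^n_{P_{X^n}}|\ge e^{nH'}\big)\to1. \tag{3}
$$

### C. Reduction to a Matrix Norm

Let $\mathcal I_n$ be the set of nontrivial irreducible representations of $\mathcal S_n$ that occur in its action on functions on $\mathcal X^n$. We use the following standard facts [16]. Every irreducible representation of $\mathcal S_n$ can be realized by real orthogonal matrices. Those in $\mathcal I_n$ correspond to partitions of $n$ with at most $q$ parts, and for $n>\max\{q,4\}$,
$$
|\mathcal I_n|\le(n+1)^{q-1},\qquad n-1\le\dim\rho\le q^n\quad(\rho\in\mathcal I_n). \tag{4}
$$
With $\|\cdot\|$ the operator norm, put
$$
\lambda(\Pi)\triangleq\max_{\rho\in\mathcal I_n}\Big\|\frac1N\sum_{k=1}^N\rho(\pi_k)\Big\|.
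$$

**Lemma 1.** *For every cipher and every compressor, $\mathcal L(\Pi,g)\le M\lambda(\Pi)^2$.*

*Proof.* Give $\mathcal T_P^n$ the uniform measure and define $(Af)(x)=\frac1N\sum_kf(\pi_k(x))$. Let $f_j$ be the indicator of $\{g=j\}$ and let $\mu_j$ be its mean. The output equals $j$ with probability $\mu_j$, and with probability $(Af_j)(x)$ given $X^n=x$. Relative entropy is at most the chi-square divergence, so
$$
\mathcal L_P(\Pi,g)\le\sum_{j:\mu_j>0}\frac{\|A(f_j-\mu_j)\|_{L^2}^2}{\mu_j}. \tag{5}
$$
Since $\mathcal S_n$ is transitive on $\mathcal T_P^n$, the functions of mean zero decompose into members of $\mathcal I_n$. Thus $A$ has norm at most $\lambda(\Pi)$ on them. Now use $\|f_j-\mu_j\|_{L^2}^2\le\mu_j$ and (2). ∎

## III. Information Leakage When the Compressor Is Chosen After the Cipher

### A. Lower Bound

**Lemma 2.** *Let $\Pi$ be any $(m,b)$ cascade, let $M\ge2$, and let $r\ge0$ be an integer with*
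$$
b^r\le\min\Big\{\frac NM,\ \frac{|\mathcal T_P^n|}{1280N}\Big\}. \tag{6}
$$
*Then some $g:\mathcal T_P^n\to[M]$ satisfies*
$$
\mathcal L_P(\Pi,g)\ge\frac{\max\{r,1\}}{640}\cdot\frac MN .
$$

The proof is in Appendix A, and its idea is as follows. Random binning of the ciphertext already leaks about $M/N$. To obtain more, the operator runs the last $r$ stages backwards under all subkeys, selects one of the resulting states by min-wise hashing, and bins that state. For each $j\le r$, with probability of order $b^{-j}$, at least $b^j/2$ keys give the same selection as the true key. Each of these $r$ scales contributes a leakage of order $M/N$.

We now evaluate the bound. Put $H'=(R_s+H)/2$ and $\gamma=\frac12\min\{R_s-R,\,H'-R_s\}$. For large $n$, the choice $r=\lfloor\gamma n/\ln b\rfloor$ satisfies (6) for all types with $|\mathcal T_P^n|\ge e^{nH'}$. Moreover,
$$
\max\{r,1\}\ge\frac{\gamma n}{2\ln b}=\frac{\gamma nm}{2\ln N}\ge\frac{\gamma m}{4R_s}.
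$$
By (3), these types eventually have probability at least $1/2$. Hence (2) gives
$$
\max_g\mathcal L(\Pi,g)\ge\frac{\gamma}{5120R_s}\cdot\frac{mM}{N}. \tag{7}
$$

### B. A Matching Upper Bound for Large Stages

Fix $\rho\in\mathcal I_n$ of dimension $d$. Write $\tau=\frac1d\operatorname{tr}$ and $|Y|=(Y^*Y)^{1/2}$. For a cascade,
$$
\frac1N\sum_k\rho(\pi_k)=\frac{Y_m\cdots Y_1}{\sqrt N},\qquad Y_i\triangleq\frac1{\sqrt b}\sum_{k=1}^b\rho(\sigma_{i,k}).
$$
Bounding each $\|Y_i\|$ by a constant would lose a factor exponential in $m$, so we estimate the product as a whole.

**Lemma 3.** *Let $p\ge1$ be an integer and put $\Lambda=8m\,e^{4pm/d}$. If $b\ge(4pm\sqrt\Lambda)^6$, then a random $(m,b)$ cascade satisfies*
$$
\mathsf E\,\tau\big(|Y_m\cdots Y_1|^{2p}\big)\le2\Lambda^p .
$$

Appendix B proves this by comparison with a product of Gaussian matrices. The terms in which every permutation that occurs does so exactly twice are controlled by the Gaussian moment. The other terms carry a negative power of $b$.

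Suppose that $b\ge n^{15}$, so that $m=O(n/\ln n)$. Take $p=\lceil\ln(2d)+q\ln(n+1)\rceil$. By (4), uniformly over $\mathcal I_n$,
$$
p=O(\ln d)=O(n),\qquad \frac{pm}d=O\Big(\frac n{\ln n}\cdot\frac{\ln d}d\Big)=O(1).
$$
Thus $\Lambda=O(m)$ and $4pm\sqrt\Lambda=o(n^{5/2})$, and Lemma 3 applies for large $n$. Since $\|Y\|^{2p}\le d\,\tau(|Y|^{2p})$, Markov's inequality gives
$$
\Pr\big(\|Y_m\cdots Y_1\|^2>e\Lambda\big)\le2de^{-p}\le(n+1)^{-q}.
$$
A union bound over $\mathcal I_n$ shows that, with probability at least $1-1/n$,
$$
\lambda(\Pi)^2=O(m/N). \tag{8}
$$

### C. Upper Bound for the Type II Cipher

A stage with two permutations is far from Gaussian, and a different argument is needed.

**Lemma 4.** *Let $\rho$ be a nontrivial irreducible unitary representation, of dimension $d$, of a finite group. Let $\sigma_1,\dots,\sigma_m$ be independent uniform elements, and let $0<\eta<1$. With probability at least $1-\eta$,*
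$$
\Big\|\frac{I+\rho(\sigma_m)}2\cdots\frac{I+\rho(\sigma_1)}2\Big\|^2\le\frac{6m(1+\ln d)^3}{\eta\,2^m}.
$$

The proof, in Appendix C, tracks a weighted sum $\Phi$ of all moments of the rescaled partial product. One stage increases $\Phi$ by at most $\Phi^2/4$ in expectation. A potential that starts well below $1/m$ is therefore likely to remain small for $m$ stages.

Apply Lemma 4 to each $\rho\in\mathcal I_n$, with $\eta/(n+1)^{q-1}$ in place of $\eta$. Both $m$ and $\ln d$ are $O(n)$. Hence, with probability at least $1-\eta$, a random type II cipher has
$$
\lambda(\Pi)^2=O\big(n^{q+3}/(\eta N)\big). \tag{9}
$$

Combining (7)–(9) with Lemma 1 proves our main result.

**Theorem 1.** *Assume (1), with $N=b^m$, where $b$ and $m$ may depend on $n$. There are constants $c,C>0$, depending only on $P_X$, $R$ and $R_s$, such that the following hold for all sufficiently large $n$.*

1. *Every $(m,b)$ cascade satisfies $\max_g\mathcal L(\Pi,g)\ge c\,mM/N$.*
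2. *If $b\ge n^{15}$, a random $(m,b)$ cascade satisfies $\max_g\mathcal L(\Pi,g)\le C\,mM/N$ with probability at least $1-1/n$.*
3. *For $0<\eta<1$, a random type II cipher satisfies $\max_g\mathcal L(\Pi,g)\le C\eta^{-1}n^{q+3}M/N$ with probability at least $1-\eta$.*

*Remark.* Let $\varepsilon$ be the least worst-case leakage in a class of ciphers. The theorem says that the excess key length $\log_2N-\log_2(M/\varepsilon)$ is $O(1)$ for type I ciphers, $\log_2m+O(1)$ for cascades with $b\ge n^{15}$, and $\Theta(\log n)$ for type II ciphers.

*Remark.* The compressor of Lemma 2 need not have small distortion. An operator with private coins can, however, run it with probability $\alpha$ and run an honest code otherwise, using one extra output bit to mark the choice. This retains a fraction $\alpha$ of the leakage and adds only $O(\alpha)$ to any bounded expected distortion.

## IV. Information Leakage When the Compressor Is Fixed First

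We return to the order of choices in [2]. Let $f$ have mean zero on a type class. For a uniform permutation $\sigma$ we have $\mathsf E\langle f,f\circ\sigma\rangle=0$. Each stage of a random type II cipher therefore halves the expected squared norm, and $\mathsf E\|Af\|_{L^2}^2=\|f\|_{L^2}^2/N$. By (5) and (2), every fixed $g$ satisfies
$$
\mathsf E\,\mathcal L(\Pi,g)\le M/N. \tag{10}
$$
For a converse we need one compressor that works against many ciphers.

**Lemma 5.** *Let $2\le M\le N$, and let $\mathcal F$ be a family of ciphers with $N$ keys such that $|\mathcal T_P^n|\ge64N\ln(2|\mathcal F|)$. Then there is a map $g:\mathcal T_P^n\to[M]$ such that*
$$
\mathcal L_P(\Pi,g)\ge\frac{M}{9216N}-\frac{3M}{|\mathcal T_P^n|}\qquad\text{for all }\Pi\in\mathcal F.
$$

The proof is in Appendix D. For a random $g$, the output law of each plaintext has a constant probability of being at divergence $\Omega(M/N)$ from uniform. Each value of $g$ affects at most $N$ plaintexts, which gives enough concentration for a union bound over $\mathcal F$.

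There are at most $(n!)^{\log_2N}=e^{O(n^2\ln n)}$ type II ciphers. If $R_s<H'<H$ and $n$ is large, Lemma 5 applies to this family on every type class of size at least $e^{nH'}$. On these classes the subtracted term is $o(M/N)$. The family of all permutation ciphers has $(n!)^N$ members, and the same reasoning applies to it if $2R_s<H'<H$. Together with (2), (3) and (10), this proves the following.

**Theorem 2.** *Assume (1), with $N$ a power of two. For all sufficiently large $n$,*
$$
10^{-4}\,\frac MN\ \le\ \max_g\ \min_{\Pi\text{ of type II}}\mathcal L(\Pi,g)\ \le\ \frac MN .
$$
*If $2R_s<H$, the same bounds hold with the minimum taken over all permutation ciphers with $N$ keys.*

Theorem 1 of [2] asserts a bound $e^{-n\mu}$ for both types of cipher. Under (1), the supremum of the admissible values of $\mu$ is therefore $R_s-R$.

## V. Conclusion

For key rates strictly between the compression rate and the source entropy, the least leakage given the type that a permutation cipher can guarantee against all compressors is of order $M/N$. Composing the cipher from $m$ equal stages multiplies this by at least a constant times $m$, and that factor is exact when each stage stores at least $n^{15}$ permutations. The type II cipher keeps the optimal exponent. Its polynomial loss disappears when the compressor is fixed first.

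Three questions are not settled here: the exact power of $n$ for the type II cipher, the second assertion of Theorem 2 when $2R_s\ge H$, and the optimal leakage when $R_s\ge H$.

## Appendix A: Proof of Lemma 2

We begin with a lower bound for random binning. Let $\mathsf u$ be the uniform law on $[M]$, and let $\beta_*Q$ denote the image of a law $Q$ under a map $\beta$.

**Lemma 6.** *Let $U,W$ be finite random variables, let $M\ge2$, and let $\beta$ be a uniformly random map from the alphabet of $W$ to $[M]$. Then*
$$
\mathsf E_\beta\,I(U;\beta(W))\ge\frac3{16}\,\mathsf E\min\{1,MP_{W|U}(W|U)\}-M\max_wP_W(w).
$$

*Proof.* Fix a law $Q$ on the alphabet of $W$. Put $t_w=MQ(w)$, $\xi_w=\mathbf 1\{\beta(w)=1\}$ and $V=\sum_wt_w\xi_w$. Then $\mathsf EV=1$, and by symmetry
$$
\mathsf E\,D(\beta_*Q\|\mathsf u)=\mathsf E\,\phi(V),\qquad\phi(v)=v\ln v-v+1.
$$
Since $\phi(v)\le(v-1)^2$,
$$
\mathsf E\,D(\beta_*Q\|\mathsf u)\le\operatorname{Var}V\le M\max_wQ(w). \tag{11}
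$$

In the other direction, $\phi(v)\ge\frac32(v-1)\psi(v)$, where $\psi(v)=(v-1)/(v+2)$. Indeed, $2(v+2)\phi(v)-3(v-1)^2$ vanishes with its derivative at $v=1$, and its second derivative is $4(\ln v+1/v-1)\ge0$.

Let $V_w=V-t_w\xi_w$, which is independent of $\xi_w$. Then
$$
\mathsf E[(V-1)\psi(V)]=\sum_wt_w\operatorname{Cov}(\xi_w,\psi(V))
=\Big(1-\frac1M\Big)\sum_wQ(w)\,\mathsf E\frac{3t_w}{(V_w+2)(V_w+2+t_w)}.
$$
The last fraction is convex and decreasing in $V_w$, and $\mathsf EV_w\le1$. By Jensen's inequality its mean is at least $t_w/(3+t_w)\ge\frac14\min\{1,t_w\}$. Thus
$$
\mathsf E\,D(\beta_*Q\|\mathsf u)\ge\frac3{16}\sum_wQ(w)\min\{1,MQ(w)\}. \tag{12}
$$
Finally, for each $\beta$,
$$
I(U;\beta(W))=\sum_uP_U(u)\,D(\beta_*P_{W|U=u}\|\mathsf u)-D(\beta_*P_W\|\mathsf u). \tag{13}
$$
Apply (12) to the first term and (11) to the second. ∎

Write $\mathcal T=\mathcal T_P^n$, let $X^n$ be uniform on $\mathcal T$, and put $Z^n=\pi_K(X^n)$. The ciphertext $Z^n$ is uniform on $\mathcal T$, and all its nonzero conditional probabilities given $X^n$ are at least $1/N$. By (6), Lemma 6 with $U=X^n$ and $W=Z^n$ gives a compressor with
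$$
\mathcal L_P(\Pi,g)\ge\frac{3M}{16N}-\frac M{|\mathcal T|}\ge\frac M{8N}.
$$
This settles $r=0$. Assume now that $r\ge1$, and note that (6) implies $r\le m$.

*Ancestor sets.* Let $m-r\le i\le m$ and $u,v\in\mathcal T$. Let $a_i(u,v)$ be the number of subkeys $(k_{m-r+1},\dots,k_i)$ for which stages $m-r+1,\dots,i$ carry $u$ to $v$. For $i=m-r$ this is $\mathbf 1\{u=v\}$. Define
$$
\mathcal A_i(v)=\{(u,s):1\le s\le a_i(u,v)\}\subseteq\mathcal T\times[b^r].
$$
Each subkey carries exactly one $u$ to $v$, so
$$
|\mathcal A_i(v)|=b^{\,i-m+r}. \tag{14}
$$
Suppose some choice of $(k_{i+1},\dots,k_m)$ carries $v$ to $z$. Appending this choice to a subkey shows that $a_i(u,v)\le a_m(u,z)$ for every $u$. Hence
$$
\mathcal A_i(v)\subseteq\mathcal A_m(z). \tag{15}
$$

*The hash.* Give the elements of $\mathcal T\times[b^r]$ independent uniform scores in $[0,1]$, independently of $(X^n,K)$. Let $h(z)$ be the element of $\mathcal A_m(z)$ with the least score, and put $W=h(Z^n)$. If $h(z)=(u,s)$, then $z$ is one of the at most $b^r$ images of $u$ under the last $r$ stages. Thus, for every realization of $h$,
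$$
\max_wP_W(w)\le b^r/|\mathcal T|. \tag{16}
$$
Let $G$ be the number of keys $k$ with $h(\pi_k(X^n))=W$. For fixed $h$ we have $G=NP_{W|X^n}(W|X^n)$. We claim that, over the scores, the plaintext and the key,
$$
\Pr(G\ge b^j/2)\ge\frac{b^{-j}}{20},\qquad1\le j\le r. \tag{17}
$$

To prove this, fix the plaintext and $K_1,\dots,K_{m-j}$. Let $v$ be the state after stage $m-j$. Let $E$ be the event that some element of $\mathcal A_{m-j}(v)$ has score at most $b^{-r}/4$. By (14),
$$
\Pr(E)\ge1-\exp(-b^{-j}/4)\ge b^{-j}/5 .
$$
Condition on the scores in $\mathcal A_{m-j}(v)$, suppose that $E$ holds, and let $w^*$ be the element of this set with the least score.

Consider any one of the $b^j$ completions of the key, with ciphertext $z$. By (15), $h(z)\ne w^*$ requires an element of $\mathcal A_m(z)\setminus\mathcal A_{m-j}(v)$ with score at most $b^{-r}/4$. By (14), this has conditional probability at most $1/4$.

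Markov's inequality now shows that, with conditional probability at least $1/2$, at least half of the completions give $h(z)=w^*$. In that case the actual completion, which is independent of the scores, is one of them with probability at least $1/2$. When it is, $G\ge b^j/2$. Multiplying the three probabilities proves (17).

*Summing the scales.* We have $\sum_{j=1}^Jb^j/4\le b^J/2$ for every $J$, and $b^r\le N/M$. Therefore
$$
\min\{G,N/M\}\ge\sum_{j=1}^r\frac{b^j}4\,\mathbf 1\{G\ge b^j/2\}.
$$
By (17), the left side has mean at least $r/80$. Apply Lemma 6 for each $h$ and average over $h$. With (16) and (6), this gives
$$
\mathsf E_{h,\beta}\,\mathcal L_P(\Pi,\beta\circ h)\ge\frac{3r}{1280}\cdot\frac MN-\frac{Mb^r}{|\mathcal T|}\ge\frac{3r-1}{1280}\cdot\frac MN\ge\frac r{640}\cdot\frac MN .
$$
Some realization $g=\beta\circ h$ attains this bound. ∎

## Appendix B: Proof of Lemma 3

Let $\Gamma_1,\Gamma_2,\dots$ be independent $d\times d$ matrices with independent real $\mathcal N(0,1/d)$ entries.

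*Step 1: Gaussian products.* We show that for integers $k,s\ge1$,
$$
\mathsf E\,\tau\big(|\Gamma_k\cdots\Gamma_1|^{2s}\big)\le\big(4(k+1)e^{(k+1)s/d}\big)^{s}. \tag{18}
$$

For pairings $\alpha,\alpha'$ of $[2s]$, let $\delta(\alpha,\alpha')$ be $s$ minus the number of connected components of their union. This is half the transposition distance between the corresponding involutions, so it is a metric. For every $\alpha$,
$$
\sum_{\alpha'}y^{\delta(\alpha,\alpha')}=\prod_{j=0}^{s-1}(1+2jy). \tag{19}
$$
To see this, choose the $\alpha'$-partner of a fixed point and contract the new edge. One choice closes a component and the other $2s-2$ do not. In either case the same problem remains with $s-1$ pairs. In particular, exactly $2^{s-1}(s-1)!$ pairings are at distance $s-1$ from $\alpha$.

The trace in (18) contains $2s$ copies of $\Gamma_k\cdots\Gamma_1$ or its transpose. Each copy has matrix indices at levels $0,\dots,k$. The trace identifies the indices at level $0$ by a pairing $\alpha_0$, and those at level $k$ by a pairing $\alpha_{k+1}$, where $\delta(\alpha_0,\alpha_{k+1})=s-1$.

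Wick's formula assigns to each $\Gamma_i$ a pairing $\alpha_i$ and a factor $d^{-s}$. Level $i$ then has $d^{s-\delta(\alpha_i,\alpha_{i+1})}$ admissible choices of indices. The left side of (18) therefore equals
$$
\Sigma\triangleq d^{s-1}\sum_{\alpha_1,\dots,\alpha_k}d^{-\sum_{i=0}^k\delta(\alpha_i,\alpha_{i+1})}.
$$
By relabeling, this expression is the same for every $\alpha_{k+1}$ at distance $s-1$ from $\alpha_0$. Sum over these pairings. The triangle inequality gives $\sum_i\delta(\alpha_i,\alpha_{i+1})\ge s-1$ in every term. Hence, for any $x\ge1$, (19) yields
$$
2^{s-1}(s-1)!\,\Sigma\le\Big(\frac dx\Big)^{s-1}\prod_{j=0}^{s-1}\Big(1+\frac{2jx}d\Big)^{k+1}\le\Big(\frac dx\,e^{(k+1)sx/d}\Big)^{s-1}.
$$
Take $x=1+d/((k+1)s)$ and use $s^{s-1}\le e^{s-1}(s-1)!$. We obtain $\Sigma\le\big(\frac{e^2}2(k+1)e^{(k+1)s/d}\big)^{s-1}$, which implies (18).

For a random matrix put $\|Y\|_{(a)}=(\mathsf E\,\tau(|Y|^a))^{1/a}$. These norms increase with $a$ and satisfy Hölder's inequality. Let $t=2pm$. For $1\le k\le m$, the integer $s=\lceil pm/k\rceil$ satisfies $2s\ge t/k$ and $(k+1)s\le4pm$. Thus (18) gives
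$$
\|\Gamma_k\cdots\Gamma_1\|_{(t/k)}\le\sqrt\Lambda. \tag{20}
$$

*Step 2: comparison.* Realize $\rho$ by real orthogonal matrices. By Schur orthogonality, for uniform $\sigma$ the entries of $\rho(\sigma)$ have mean zero and the same covariances as the entries of $\Gamma_1$.

The quantity $\tau(|Y_m\cdots Y_1|^{2p})$ is the normalized trace of a word of $t$ letters. The word consists of $2p$ runs, each equal to $Y_m\cdots Y_1$ or its transpose. Expand each letter into its $b$ summands. Group the resulting terms by the partition of the $t$ positions that records which positions have the same index $(i,k)$. Every block lies within one stage, and a partition with a singleton contributes zero in expectation.

Fix the collection $\mathcal B$ of blocks of size at least three, and suppose it covers $u$ positions. The other positions are paired within their stages. The number of index assignments inducing such a partition depends only on $\mathcal B$, and is at most $b^{(t-u)/2+u/3}$. After the normalization $b^{-t/2}$, these partitions have a common nonnegative weight of at most $b^{-u/6}$.

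Condition on the orthogonal matrices attached to the blocks of $\mathcal B$. The expectation over a pair involves only covariances. By Wick's formula, the sum over all pairings of the remaining positions is therefore the expected normalized trace of a modified word. In it, each remaining letter of stage $i$ is replaced by $\Gamma_i$ or its transpose, as appropriate.

The $u$ orthogonal letters cut the runs into at most $2p+u$ nonempty Gaussian pieces. A piece of length $k$ is distributed as $\Gamma_k\cdots\Gamma_1$ or its transpose. Apply Hölder's inequality with exponent $t/k$ for a piece of length $k$, and exponent $t$ for each orthogonal letter. The reciprocals of these exponents sum to one. By (20), the expected normalized trace has absolute value at most $\Lambda^{p+u/2}$.

There are at most $\binom tu u!\le t^u$ collections $\mathcal B$ covering $u$ positions. Consequently
$$
\mathsf E\,\tau\big(|Y_m\cdots Y_1|^{2p}\big)\le\Lambda^p\sum_{u\ge0}\big(t\sqrt\Lambda\,b^{-1/6}\big)^u\le2\Lambda^p,
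$$
where the last step uses the assumption on $b$. ∎

## Appendix C: Proof of Lemma 4

Write $\|Y\|_a=\tau(|Y|^a)^{1/a}$. For a positive semidefinite $d\times d$ matrix $B$, define
$$
\Phi(B)=\sum_{p\ge1}p^{-3p}\,\tau(B^p).
$$
Let $U=\rho(\sigma)$ with $\sigma$ uniform, and put $B'=\frac12(I+U)B(I+U)^*$. The main task is to prove
$$
\mathsf E\,\Phi(B')\le\Phi(B)+\tfrac14\Phi(B)^2. \tag{21}
$$
By continuity we may assume that $B$ is positive definite. Put $S=(U+U^*)/2$, so that $\|S\|\le1$, and let $\nu(k)=\tau(B^k)$ for real $k\ge1$.

*Step 1: three estimates.* At integers, $\nu(k)\le\Phi(B)k^{3k}$. The function $\ln\nu$ is convex. The linear interpolant of $k\ln k$ between consecutive positive integers exceeds $k\ln k$ by at most $1/8$, because the second derivative is at most one. Hence
$$
\nu(k)\le e^{3/8}\,\Phi(B)\,k^{3k}\qquad(k\ge1). \tag{22}
$$

Schur's lemma gives $\mathsf EU=0$ and $\mathsf E\,UYU^*=\mathsf E\,U^*YU=\tau(Y)I$ for every $Y$. Thus $\mathsf ES=0$, and convexity of the squared norm gives
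$$
\mathsf E\,\|B^{k/2}SB^{k'/2}\|_2^2\le\nu(k)\nu(k'). \tag{23}
$$

Finally, for positive definite $F,G$ and $0<\theta\le1$,
$$
\|F^\theta SG^\theta\|_{2/\theta}\le\|FSG\|_2^{\theta}. \tag{24}
$$
This is the three-lines theorem for Schatten norms [17], applied to $z\mapsto F^zSG^z$. That function has operator norm at most one on $\operatorname{Re}z=0$, and 2-norm equal to $\|FSG\|_2$ on $\operatorname{Re}z=1$.

*Step 2: expansion.* Since $\frac12(I+U)^*(I+U)=I+S$, we have $\tau((B')^p)=\tau((B(I+S))^p)$. Expand the product, and record the cyclic gaps between the occurrences of $S$. This gives
$$
\tau((B')^p)=\tau(B^p)+\sum_{r=1}^p\frac pr\sum_{\substack{a_1+\dots+a_r=p\\a_i\ge1}}w(a),\qquad w(a)=\tau(B^{a_1}S\cdots B^{a_r}S). \tag{25}
$$
The term with $r=1$ has mean zero. For $r\ge2$, set $a_{r+1}=a_1$ and
$$
\theta_i=\frac{a_i+a_{i+1}}p,\qquad k_i=\frac{a_i}{\theta_i},\qquad k_i'=\frac{a_{i+1}}{\theta_i}.
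$$
Then $\theta_i\le1$, $\sum_i\theta_i=2$ and $k_i,k_i'\ge1$. Also $w(a)=\tau\big(\prod_iB^{a_i/2}SB^{a_{i+1}/2}\big)$. Hölder's inequality for traces, with exponents $2/\theta_i$, and (24) give
$$
|w(a)|\le\prod_i\|B^{k_i/2}SB^{k_i'/2}\|_2^{\theta_i}.
$$
Now use Hölder's inequality for the expectation, followed by (23) and (22):
$$
\mathsf E|w(a)|\le\prod_i\big(\nu(k_i)\nu(k_i')\big)^{\theta_i/2}\le e^{3/4}\Phi(B)^2\prod_i\big(k_i^{a_i}(k_i')^{a_{i+1}}\big)^{3/2}.
$$
By Bernoulli's inequality,
$$
k_i^{a_i}=\frac{p^{a_i}}{(1+a_{i+1}/a_i)^{a_i}}\le\frac{p^{a_i}}{1+a_{i+1}},\qquad (k_i')^{a_{i+1}}\le\frac{p^{a_{i+1}}}{1+a_i}.
$$
Therefore
$$
\mathsf E|w(a)|\le e^{3/4}\Phi(B)^2\,p^{3p}\prod_i(1+a_i)^{-3}. \tag{26}
$$

*Step 3: summation.* Put
$$
\kappa_0=\sum_{a\ge1}(1+a)^{-3}=\zeta(3)-1<0.203,\qquad
\kappa_1=\sum_{a\ge1}a(1+a)^{-3}=\zeta(2)-\zeta(3)<0.443 .
$$
Multiply (25) by $p^{-3p}$, sum over $p$, and use (26) with $p/r=(a_1+\dots+a_r)/r$. We get
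$$
\mathsf E\,\Phi(B')-\Phi(B)\le e^{3/4}\Phi(B)^2\sum_{r\ge2}\kappa_1\kappa_0^{r-1}\le\tfrac14\Phi(B)^2,
$$
which is (21).

*Step 4: iteration.* Let $s=\eta/(2m)$, $B_0=sI$ and
$$
B_i=\tfrac12(I+\rho(\sigma_i))\,B_{i-1}\,(I+\rho(\sigma_i))^*.
$$
Then $\Phi(B_0)\le1.02s$. Stop the process the first time that $\Phi(B_i)>1/m$. By (21), the mean of the stopped potential grows by a factor of at most $1+1/(4m)$ per step. By Markov's inequality, the probability of stopping by time $m$ is at most $1.02e^{1/4}sm<\eta$.

If the process does not stop, then $\Phi(B_m)\le1$, and so $\|B_m\|^p\le d\,p^{3p}$ for every integer $p\ge1$. Taking $p=\lfloor1+\ln d\rfloor$ gives $\|B_m\|\le e(1+\ln d)^3$. The squared norm in the lemma equals $\|B_m\|/(s2^m)$, and $2e<6$. ∎

## Appendix D: Proof of Lemma 5

Write $\mathcal T=\mathcal T_P^n$, and let $g:\mathcal T\to[M]$ be uniformly random. Fix $\Pi\in\mathcal F$. For $x\in\mathcal T$, let $Q_x$ be the law of $\pi_K(x)$. Its nonzero atoms are at least $1/N$. Put
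$$
\Delta_x=\|g_*Q_x-\mathsf u\|_1,\qquad\chi_x=\mathbf 1\Big\{\Delta_x^2\ge\frac M{288N}\Big\}.
$$

*Step 1: one plaintext.* We show that $\Pr(\chi_x=1)\ge1/8$. Form the $\lfloor M/2\rfloor\ge M/3$ pairs of labels $\{2i-1,2i\}$. For every $z$, condition on which pair, if any, contains $g(z)$. Let $\mathcal Z_i$ be the set of sequences assigned to pair $i$.

If at least half of the pairs have $Q_x(\mathcal Z_i)<1/M$, then
$$
\Delta_x\ge\sum_i|Q_x(\mathcal Z_i)-2/M|\ge1/6,
$$
and $\chi_x=1$ because $M\le N$. Otherwise,
$$
s\triangleq\sum_i\Big(\sum_{z\in\mathcal Z_i}Q_x(z)^2\Big)^{1/2}\ge\sum_i\sqrt{\frac{Q_x(\mathcal Z_i)}N}\ge\frac16\sqrt{\frac MN}.
$$
The choices within pairs are independent uniform signs $\epsilon_z$, and
$$
\Delta_x\ge V\triangleq\sum_i\Big|\sum_{z\in\mathcal Z_i}\epsilon_zQ_x(z)\Big|.
$$
Khintchine's inequality $\mathsf E|\sum_z\epsilon_za_z|\ge(\frac12\sum_za_z^2)^{1/2}$ [18] gives $\mathsf EV\ge s/\sqrt2$. Minkowski's inequality gives $\mathsf EV^2\le s^2$. By the Paley–Zygmund inequality, $V\ge s/(2\sqrt2)$ with conditional probability at least $1/8$, and then $\chi_x=1$.

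*Step 2: concentration.* We use Finner's inequality [19]. It states that if $F_x\ge0$ are functions of independent variables, and each variable enters at most $N$ of them, then $\mathsf E\prod_xF_x^{1/N}\le\prod_x(\mathsf EF_x)^{1/N}$.

The value $g(z)$ enters $\chi_x$ only if $x=\pi_k^{-1}(z)$ for some $k$. We may therefore take $F_x=e^{-\chi_x}$. With Step 1 and Markov's inequality, this gives
$$
\Pr\Big(\sum_x\chi_x\le\frac{|\mathcal T|}{16}\Big)\le\exp\Big(\frac{|\mathcal T|}N\Big(\frac1{16}-\frac{1-e^{-1}}8\Big)\Big)\le\exp\Big(-\frac{|\mathcal T|}{64N}\Big)\le\frac1{2|\mathcal F|}.
$$

*Step 3: all ciphers.* By a union bound and Pinsker's inequality, with probability at least $1/2$ every $\Pi\in\mathcal F$ satisfies
$$
\frac1{|\mathcal T|}\sum_xD(g_*Q_x\|\mathsf u)\ge\frac1{16}\cdot\frac12\cdot\frac M{288N}=\frac M{9216N}.
$$
The ciphertext is uniform on $\mathcal T$ for every cipher, so the unconditional law of the output does not depend on $\Pi$. By (11) and Markov's inequality, its divergence from $\mathsf u$ is at most $3M/|\mathcal T|$ with probability at least $2/3$. Some $g$ has both properties, and (13) completes the proof. ∎
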